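# DIRICHLET OPTIMAL CONTROL WITHOUT CONTROL COST: OPTIMAL REGULARITY AND FINITE ELEMENT APPROXIMATION

Claude

*Autonomous unpublished manuscript*

*We study the tracking problem for the Laplace equation with box-constrained Dirichlet control and no control cost. In every dimension $d\ge2$, for a desired state in $W^{1,p}$ with $p>2d$, the optimal control is locally $C^{1/2}$ on the smooth part of the boundary. Hence it never jumps between its bounds there. The exponent is optimal already for $d=2$. For convex polygons and smooth desired states, we derive a representation formula for the control and analyze linear finite elements on quasi-uniform meshes. The standard discretization can fail: for suitable data and an explicit mesh family, its controls do not converge in $L^1$ and its $L^2$ state error is at least of order $h^{1/2}$. With a suitable number of graded, piecewise constant actuators, these errors are of order $h^{2/3}$ and $h$, up to logarithms, on every quasi-uniform family.*

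**Keywords** Bang-bang principle; Dirichlet boundary control; Error estimates; Finite elements; Thin obstacle problem.

**AMS Subject Classification** 65N30; 65N15; 49K20; 49N60; 35R35.

## 1. INTRODUCTION

In this paper, we determine the regularity of Dirichlet boundary controls that are limited only by pointwise bounds, and we show how to approximate them by finite elements.

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded Lipschitz domain with boundary $\Gamma$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$, and add the subscript $\Gamma$ for $L^2(\Gamma)$. Given real numbers $a<b$, set
$$Q_{ad}=\{q\in L^2(\Gamma)\mid a\le q\le b\}.$$
The state $u=Dq$ solves
$$-\Delta u=0\ \text{ in }\Omega,\qquad u=q\ \text{ on }\Gamma.\tag{1.1}$$
For a desired state $\bar u$, the optimal control problem is
$$\text{Minimize }\ \tfrac12\|Dq-\bar u\|^2,\qquad q\in Q_{ad}.\tag{1.2}$$

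The existing error analysis adds a cost term $\frac\alpha2\|q\|_\Gamma^2$ with $\alpha>0$. Starting from [9], it covers polygons [2, 19], smooth domains [11], boundary concentrated meshes [21], and convex polyhedra [20]. The regularity of the control comes from a formula containing $1/\alpha$, and the error bounds give no information at $\alpha=0$. In [17], an energy cost is coupled to the mesh size in order to approximate the desired state. We know of no regularity theorem or control error estimate for (1.2) itself.

For distributed control without a cost term, the usual approach [12, 25] assumes that the gradient $\varphi$ of the reduced functional at the optimum satisfies
$$\operatorname{meas}\{|\varphi|\le\varepsilon\}\le c\,\varepsilon^{\kappa}\qquad\text{for some }\kappa>0\text{ and all }\varepsilon>0.\tag{1.3}$$
The control is then bang-bang, that is, it takes only the values $a$ and $b$.

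Our starting point is the work of Vexler [24], who proved second-order convergence for a fixed finite number of Dirichlet actuators. His constant is governed by the smallest eigenvalue of the reduced Hessian. For linearly independent actuators this eigenvalue stays positive at $\alpha=0$, although it deteriorates as actuators are added. This raises two questions. What does the limit problem (1.2) look like, and can the number of actuators replace the cost term as a regularization? We obtain the following answers.

1. On every smooth part of $\Gamma$, the optimal control is locally $C^{1/2}$, provided that $\bar u\in W^{1,p}(\Omega)$ with $p>2d$ (Theorem 2.2). Thus (1.3) fails unless the control is constant on each connected smooth part.

2. On a straight edge of a planar domain, and for smooth $\bar u$,
$$q=a+\frac{b-a}{\pi}\arccos\big(P_{[-1,1]}G\big),\tag{1.4}$$
where $G$ is smooth and $P_{[-1,1]}$ is the pointwise projection (Theorem 2.6).

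3. Let $\Omega$ be a convex polygon and $\bar u$ smooth. With linear elements on any quasi-uniform mesh family and about $(h|\ln h|)^{-2/3}$ graded, piecewise constant actuators,
$$\|u-u_h\|\le c\,h|\ln h|^2,\qquad \|q-q_h\|_{L^1(\Gamma)}\le c\,h^{2/3}|\ln h|^{5/3}\tag{1.5}$$
(Theorem 3.2). No assumption on the active sets or further restriction on the angles is needed.

4. In the same setting, suppose that $a<q<b$ and $q\ne\bar u$ at some point of an open edge. Then there is a quasi-uniform mesh family on which the standard discretization, with one control unknown per boundary node, has state error at least $c\,h^{1/2}$ and controls that do not converge to $q$ in $L^1(\Gamma)$ (Theorem 4.1).

**Remark 1.1.** The first result rests on a change of unknown that turns the optimality system into a two-phase thin obstacle problem. For the homogeneous problem on a flat boundary, Allen, Lindgren, and Petrosyan [1] proved that the two phases are separated. We need curved boundaries and an $L^p$ right-hand side, and give a different proof using the $L^1$ technique of [6]. We then apply the optimal regularity theorem for the Signorini problem, due to [4], in the form given in [22]. The reflection argument behind (1.4) follows the complex-variable approach of Lewy [18]. A similar exponential transform is used for constrained equilibrium measures in [5].

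The paper is organized as follows. Section 2 treats the regularity of the optimal control. Section 3 proves (1.5). Section 4 analyzes the standard discretization and gives an explicit example. The last section lists open questions.

## 2. OPTIMIZATION PROBLEM

By [10], every $g\in L^2(\Gamma)$ is the nontangential limit of a unique harmonic function $Dg$ whose nontangential maximal function lies in $L^2(\Gamma)$, with norm at most $c\|g\|_\Gamma$. The operator $D:L^2(\Gamma)\to L^2(\Omega)$ is bounded and injective, obeys the maximum principle, and gives the weak solution for Lipschitz data.

Hence (1.2) has a unique solution $q$, and $u=Dq$ satisfies $a\le u\le b$. With $\varphi=D^*(u-\bar u)$, the necessary and sufficient optimality condition is
$$q=a\ \text{ a.e. on }\{\varphi>0\},\qquad q=b\ \text{ a.e. on }\{\varphi<0\}.\tag{2.1}$$
The adjoint state $z\in H_0^1(\Omega)$ solves
$$-\Delta z=u-\bar u.\tag{2.2}$$
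Green's formula gives $\varphi=-\partial_nz$ on the smooth parts of $\Gamma$.

**Assumption 2.1.** $\Gamma_0$ is a relatively open part of $\Gamma$ of class $C^\infty$, and $\bar u\in W^{1,p}(\Omega)$ with $2d<p<\infty$.

**Theorem 2.2.** *Under Assumption 2.1, $q\in C^{1/2}_{\rm loc}(\Gamma_0)$ and $\varphi\in C^{1,1/2}_{\rm loc}(\Gamma_0)$. Every point of $\Gamma_0$ has a neighborhood in which $\varphi\ge0$ throughout or $\varphi\le0$ throughout. If $\Gamma_0$ is connected and $q$ is not constant on it, then $\{x\in\Gamma_0\mid a<q(x)<b\}$ is a nonempty open set on which $\varphi$ vanishes.*

We prepare the proof with three propositions. Fix $x_0\in\Gamma_0$. All estimates are local near $x_0$, and the neighborhood is reduced when necessary.

**Proposition 2.3.** *Near $x_0$ in $\overline\Omega$ there is a Lipschitz function $w$ such that*
$$\Delta w\in L^p,\qquad w=2\varphi\ \text{ on }\Gamma,\qquad \partial_nw=q\ \text{ on }\Gamma\text{ in the weak sense}.\tag{2.3}$$

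*Proof.* Let $y$ be the distance to $\Gamma$ and $X=\nabla y\cdot\nabla$. Since $u-\bar u$ is bounded, $z\in W^{2,p}$. The trace theorem provides $\xi\in W^{2,p}$, depending linearly and continuously on $(z,\bar u)$, with
$$\xi=0,\qquad X\xi=2\bar u-2(\Delta y)Xz\qquad\text{on }\Gamma.$$
Define
$$w=2Xz+yu-\xi.\tag{2.4}$$
As $u$ is bounded and harmonic, $y\nabla u$ is bounded. Hence $w\in W^{1,p}$ and $w=2\varphi$ on $\Gamma$. The terms containing $Xu$ cancel in $\Delta w$, leaving
$$\Delta w=2X\bar u+2[\Delta,X]z+u\Delta y-\Delta\xi=:f\in L^p.$$
Here the commutator $[\Delta,X]$ is a second-order operator with smooth coefficients.

*The normal derivative.* This step does not use optimality. Suppose first that $q$ and $\bar u$ are smooth. On $\Gamma$ we have $X^2z+(\Delta y)Xz=\Delta z=\bar u-q$, and therefore $Xw=-q$. Thus $v=Xw+u$ vanishes on $\Gamma$. Moreover, $\Delta v=Xf+[\Delta,X]w$ is the sum of an $L^p$ function and the divergence of an $L^p$ field. Local boundedness at the boundary [14, Theorem 8.25] gives
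$$\|Xw\|_{L^\infty}\le c\big(\|u\|_{L^\infty}+\|w\|_{W^{1,p}}+\|f\|_{L^p}\big).$$
In general, approximate $q$ in $L^2(\Gamma)$ by uniformly bounded smooth functions, and $\bar u$ in $W^{1,p}$ by smooth functions. The corresponding functions $u$ and $y\nabla u$ converge boundedly and pointwise. Hence $z$ converges in $W^{2,p}$, $w$ in $W^{1,p}$, and $f$ in $L^p$. The weak Neumann condition and the bound on $Xw$ pass to the limit.

*The tangential derivatives.* Use coordinates $(x',y)$ centered at $x_0$, where $x'$ parametrizes the nearest boundary point. We can take $x'$ orthonormal at $x_0$ and such that the surface measure is $dx'$, by replacing one coordinate with the integral of the surface density along it. Absorbing the Jacobian into $f$, we obtain
$$\int_{y>0}(A\nabla w\cdot\nabla\zeta+f\zeta)=\int_{y=0}q\zeta\tag{2.5}$$
for test functions $\zeta$ supported near $0$. The matrix $A$ is smooth, symmetric, and positive definite, with $A(0)=I$ and $A_{id}=0$ for $i<d$.

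For a small tangential vector $e$, write $\delta_ew=(w(\cdot+e)-w)/|e|$. Condition (2.1) implies
$$\delta_ew\;\delta_eq\le0\qquad\text{on }\{y=0\}.\tag{2.6}$$
Taking difference quotients in (2.5) gives
$$\int_{y>0}\big(A(\cdot+e)\nabla\delta_ew+H_e\big)\cdot\nabla\zeta=\int_{y=0}\delta_eq\,\zeta,\qquad H_e=(\delta_eA)\nabla w-\frac e{|e|}\int_0^1f(\cdot+te)\,dt.$$
The fields $H_e$ are uniformly bounded in $L^p$. Test with $\zeta=\eta^2(\delta_ew-k)^+$, where $k\ge0$ and $\eta$ is a cutoff function. By (2.6), the boundary term is nonpositive, so the usual Caccioppoli inequalities on level sets hold. The same is true for $-\delta_ew$. Since $p>d$, De Giorgi's iteration [15, Chapter 7], applied after even reflection, yields
$$\|\delta_ew\|_{L^\infty}\le c\big(\|\delta_ew\|_{L^2}+\|H_e\|_{L^p}\big)\le c\big(\|w\|_{W^{1,p}}+\|f\|_{L^p}\big).$$
Together with the bound on $\partial_yw=Xw$, this proves the assertion. □

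We keep these coordinates. Write $B_r^+$ for the upper half-ball, $B_r'$ for its flat boundary, and $w_r(x)=w(rx)/r$.

**Proposition 2.4.** *If $w(0)=0$, there are $\gamma\in[a,b]$ and $r_k\to0$ such that $w_{r_k}\to-\gamma y$ locally uniformly in $\{y\ge0\}$.*

*Proof.* Let $\mathcal W$ be the set of locally uniform limits of $w_r$ along sequences $r\to0$. It is nonempty, and it is closed under rescaling and under locally uniform limits. We have $A(r\,\cdot)\to I$, and $rf(r\,\cdot)\to0$ in $L^p_{\rm loc}$. Hence each $W\in\mathcal W$ is a Lipschitz harmonic function in the half-space with $W(0)=0$. Its Neumann datum $g$ is a weak-* limit of $q(r\,\cdot)$, so
$$a\le g\le b,\qquad g=a\text{ where }W>0,\qquad g=b\text{ where }W<0.\tag{2.7}$$

Extend $W$ evenly and put $V=\delta_eW$. Then $V$ is bounded uniformly in $e$, and $\Delta V=-2\,\delta_eg\,dx'$, where $dx'$ is the measure on $\{y=0\}$. For smooth convex $\beta$ and $\zeta\ge0$, testing with $\beta'(V)\zeta$ gives
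$$\int\beta(V)\Delta\zeta\ge-2\int_{y=0}\beta'(V)\,\delta_eg\,\zeta.$$
Take $\beta(t)=((t\pm\tau)^2+\tau^4)^{1/2}$ and let $\tau\downarrow0$. We obtain $\Delta|V|\ge-2s_\pm\,\delta_eg\,dx'$, where $s_\pm=\operatorname{sgn}V$ if $V\ne0$ and $s_\pm=\pm1$ if $V=0$. So $\Delta|V|$ is a measure that dominates the maximum of these two measures. Since $V\delta_eg\le0$ by (2.7), it follows that
$$\Delta|V|\ge2|\delta_eg|\,dx'.\tag{2.8}$$

Let $K_\varepsilon=(|x|^2+\varepsilon^2)^{(2-d)/2}$ if $d\ge3$, and $K_\varepsilon=\ln\big(4/\sqrt{|x|^2+\varepsilon^2}\big)$ if $d=2$. These functions are superharmonic. Choose $0\le\eta\in C_0^\infty(B_2)$ equal to one on $B_1$. Then $\Delta(\eta K_\varepsilon)\le c$ uniformly for small $\varepsilon$, and (2.8) yields
$$\int_{B_1'}K_\varepsilon|\delta_eg|\,dx'\le c.$$
Let $e\to0$ along the coordinate directions, and then let $\varepsilon\to0$. We find that $g$ has bounded variation in $B_1'$ and that $K_0$ is integrable with respect to $|\nabla g|$. In particular, $|\nabla g|$ has no atom at $0$, and
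$$s^{2-d}|\nabla g|(B_s')\le\int_{B_s'}K_0\,d|\nabla g|\longrightarrow0\qquad(s\to0).$$
Thus the variation of $g(s\,\cdot)$ on any fixed ball tends to zero. Along a subsequence, $g(s\,\cdot)$ converges in $L^1_{\rm loc}$ to a constant $\gamma$, and $W(s\,\cdot)/s$ converges to some $W_0\in\mathcal W$ with Neumann datum $\gamma$.

Even reflection of $W_0+\gamma y$ and Liouville's theorem give $W_0=m\cdot x'-\gamma y$ for some $m\in\mathbb R^{d-1}$. If $m\ne0$, then (2.7) implies $a=\gamma=b$. Hence $m=0$. □

**Proposition 2.5.** *The trace of $w$ does not change sign in some neighborhood of $0$.*

*Proof.* We may assume $w(0)=0$. Let $\gamma$ and $r=r_k$ be as in Proposition 2.4. At least one of $\gamma>a$ and $\gamma<b$ holds, and by symmetry we assume $\gamma>a$.

Choose a smooth domain $O$ with $B_1^+\subset O\subset B_2^+$, and a smooth function $\chi\ge0$ that vanishes on $B_{1/2}$ and equals one outside $B_1$. Let
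$$\operatorname{div}\big(A(r\,\cdot)\nabla\Psi_r\big)=rf(r\,\cdot)\ \text{ in }O,\qquad\Psi_r=-\gamma y+\varepsilon\chi\ \text{ on }\partial O.$$
By $W^{2,p}$ estimates, $\Psi_r\to-\gamma y+\varepsilon\Psi$ in $C^1(\overline O)$, where $\Psi$ is harmonic with boundary values $\chi$. Fix $\varepsilon>0$ so small that the outer conormal derivative $\nu_r$ of $\Psi_r$ exceeds $a$ on $B_1'$ for all small $r$.

For large $k$, the function $\zeta=(w_r-\Psi_r)^+$ vanishes near $\partial O\setminus B_1$. Where $\zeta>0$ on $B_1'$, we have $w_r>0$, so $q(r\,\cdot)=a$. Hence (2.5) gives
$$\int_OA(r\,\cdot)\nabla\zeta\cdot\nabla\zeta=\int_{B_1'}(a-\nu_r)\zeta\le0.$$
Therefore $\zeta=0$, and $w_r\le\Psi_r=0$ on $B_{1/2}'$. □

*Proof of Theorem 2.2.* We use the following result [22, Theorem 1(i)]. Let a uniformly elliptic matrix $A$ and a vector field $H$ be of class $C^{0,\beta}(B_1)$ with $\frac12<\beta<1$. Assume $A(0)=I$, $H(0)=0$, and $A_{id}=0$ on $B_1'$ for $i<d$. Let $\mathcal K=\{v\in H_0^1(B_1)\mid v\ge0\text{ on }B_1'\}$. If $U\in\mathcal K$ satisfies
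$$\int_{B_1}(A\nabla U+H)\cdot\nabla(v-U)\ge0\qquad\forall v\in\mathcal K,$$
then $U$ is $C^{1,1/2}$ on each half of $B_{1/2}$, up to the flat boundary.

By Proposition 2.5 and symmetry, assume $w\le0$ on $\Gamma$ near $x_0$. The Lipschitz function $U=-by-w$ satisfies $\Delta U\in L^p$ and
$$U\ge0,\qquad\partial_nU=b-q\ge0,\qquad U\,\partial_nU=0\qquad\text{on }\Gamma.$$
Pass to the coordinates $(x',y)$, rescale, reflect evenly, and multiply by a nonnegative cutoff function. The reflected matrix is Lipschitz, because $A_{id}=0$ for $i<d$. The right-hand side remains in $L^p$, so it is the divergence of a field in $W^{1,p}\subset C^{0,1-d/p}$ that vanishes at $0$. As $1-d/p>\frac12$, the quoted result applies.

Thus $w\in C^{1,1/2}$ up to $\Gamma$ near $x_0$. The assertions follow from (2.3), Proposition 2.5, and (2.1). □

On a straight edge, the square-root singularities can be removed by an explicit transformation. Put $\sigma=\pi/(b-a)$, and let a prime denote the tangential derivative.

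**Theorem 2.6.** *Let $d=2$, let $\Gamma_0$ be an open straight segment, and let $\bar u\in C^\infty(\overline\Omega)$. Then*
$$G=\cosh(2\sigma\varphi')\,\cos\big(\sigma(q-a)\big)$$
*belongs to $C^\infty(\Gamma_0)$, formula (1.4) holds, and*
$$2\sigma|\varphi'|=\operatorname{arcosh}\max(1,|G|).\tag{2.9}$$
*Moreover:*

(i) *Suppose that $\Omega\cap B_\rho(x_0)$ is a half-disc with diameter on $\Gamma_0$, that $\rho\le1$, and that $|z|\le K\rho^2$ on it. Then $|G|+\rho|G'|+\rho^2|G''|\le c$ at $x_0$. The constant depends only on $K$, $a$, $b$, and bounds for finitely many derivatives of $\bar u$.*

(ii) *If $\bar u$ is real analytic in a neighborhood of $\Gamma_0$, then $G$ is analytic. Each compact subsegment then meets only finitely many components of $\{a<q<b\}$.*

*Proof.* Use Cartesian coordinates $(x,y)$ and take $\xi=2y\bar u$ in (2.4). Then
$$\Delta w=f=-2\partial_y\bar u-2y\Delta\bar u$$
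is smooth. Fix $M\ge3$ and let $f_k(x)$ be the Taylor coefficients of $f$ in $y$. Define $c_0=c_1=0$ and $(k+2)(k+1)c_{k+2}=f_k-c_k''$. The function $\tilde w=w-\sum_{k\le M+1}c_k(x)y^k$ has the same Cauchy data as $w$, and $\Delta\tilde w=y^M\tilde f$ with smooth $\tilde f$. Set
$$\Phi=\partial_x\tilde w-i\,\partial_y\tilde w,\qquad\mathcal G=\cosh\big(\sigma(\Phi-ia)\big).$$

By the proof of Theorem 2.2, $\Phi$ is continuous up to $\Gamma_0$, where it equals $2\varphi'+iq$. Hence
$$\operatorname{Im}\mathcal G=\sinh(2\sigma\varphi')\,\sin\big(\sigma(q-a)\big)\qquad\text{on }\Gamma_0.$$
The second factor vanishes where $q\in\{a,b\}$. The first vanishes on the open set $\{a<q<b\}$, because $\varphi=0$ there. Thus $\mathcal G=G$ is real on $\Gamma_0$, and Schwarz reflection extends $\mathcal G$ continuously across the edge.

For $y>0$,
$$\bar\partial\mathcal G=\tfrac\sigma2\sinh\big(\sigma(\Phi-ia)\big)\,y^M\tilde f.$$
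Interior estimates give $|\nabla^k\Phi|\le cy^{-k}$, so the derivatives of order $k$ of the right-hand side are $O(y^{M-k})$. Its reflection is therefore $C^{M-1}$. By continuity of $\mathcal G$, the distribution $\bar\partial\mathcal G$ has no part concentrated on the edge. Ellipticity of $\bar\partial$ gives $\mathcal G\in C^{M-1}$. Since $G$ does not depend on $M$, it is smooth.

By definition, $G\ge1$ where $q=a$, and $G\le-1$ where $q=b$. Elsewhere $\varphi'=0$ and $G=\cos(\sigma(q-a))\in(-1,1)$. This proves (1.4) and (2.9).

For (i), rescale the half-disc to unit size and replace $z$ by $\rho^{-2}z(x_0+\rho\,\cdot)$. This preserves the optimality system and the values of $q$, $\varphi'$, and $G$. The local $W^{2,p}$ estimate for $z$ and the estimates in Proposition 2.3 bound $\Phi$ in terms of the stated quantities. The argument above with $M=3$ then bounds $\mathcal G$ in $C^2$.

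For (ii), the Cauchy–Kovalevskaya theorem allows us to take $\tilde w$ harmonic, so that $\mathcal G$ is holomorphic. Then $G^2-1$ either vanishes identically or has isolated zeros. □

## 3. *A PRIORI* ERROR ANALYSIS

The following assumption holds in this section and the next.

**Assumption 3.1.** $\Omega$ is a convex polygon, $\bar u\in C^\infty(\overline\Omega)$, and $\{\mathcal T_h\}$ is a shape regular, quasi-uniform family of triangulations with maximal diameter $h\le e^{-1}$.

Constants may depend on $\Omega$, $\bar u$, $a$, $b$, and the mesh constants. We put $L=|\ln h|$. For the vertex with interior angle $\omega_j$, let $\lambda_j=\pi/\omega_j>1$ and let $r_j$ be the distance to it. Set $r=\min_jr_j$.

Let $V_h$ be the space of continuous piecewise linear functions and $V_h^0=V_h\cap H_0^1(\Omega)$. We denote the nodal interpolation by $I_h$, the Ritz projection onto $V_h^0$ by $R_h$, and the discrete harmonic extension of traces of $V_h$ by $S_h$. With the hat functions $\psi_i$ of the boundary nodes $x_i$, define as in [3, 7]
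$$\pi_hg=\sum_i\bar g_i\psi_i,\qquad\bar g_i=\frac{(g,\psi_i)_\Gamma}{(1,\psi_i)_\Gamma},\qquad D_h=S_h\pi_h.$$

To define the actuators, bisect each edge of $\Omega$. Divide a half-edge of length $t$ at the distances $t(i/N)^{3/2}$, $0\le i\le N$, from its vertex. Let $\mathcal E$ be the resulting set of open segments. They need not be aligned with the mesh. Write $\ell_E$ for the length of $E\in\mathcal E$, and $r_E$ for the distance of its midpoint from that vertex. The $i$-th segment has $\ell_E\simeq i^{1/2}N^{-3/2}$ and $r_E\simeq i^{3/2}N^{-3/2}$. Hence, for $N\ge2$,
$$\ell_E\simeq N^{-1}r_E^{1/3},\qquad\ell_E,\,r_E\ge cN^{-3/2},\qquad\sum_E\ell_E^{-2}\le cN^3\ln N.\tag{3.1}$$

Let $Q_N$ be the space of functions that are constant on each $E$, and $\Pi$ the $L^2(\Gamma)$ projection onto it. The function $\ell\in Q_N$ takes the values $\ell_E$. The discrete problem is
$$\text{Minimize }\ \tfrac12\|D_hq_h-\bar u\|^2,\qquad q_h\in Q_N\cap Q_{ad},\tag{3.2}$$
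with state $u_h=D_hq_h$. This is a problem of the type studied in [24], with $\alpha=0$, characteristic functions as boundary profiles, and a growing number of controls.

**Theorem 3.2.** *Under Assumption 3.1, there are constants $\delta>0$, $N_0$, and $c$, independent of $h$ and $N$, with the following property. If*
$$N\ge N_0,\qquad N^{3/2}h|\ln h|\le\delta,\tag{3.3}$$
*then (3.2) has a unique solution, and*
$$\|u-u_h\|\le cN^{-3/2}\ln N,\qquad\|q-q_h\|_{L^1(\Gamma)}+\|r^{1/6}(q-q_h)\|_\Gamma\le cN^{-1}\ln N.$$
*For small $h$, the largest admissible $N$ gives (1.5).*

The proof is given after four propositions. The first shows that, at each distance from a vertex, either a bound is strictly active or Theorem 2.6(i) applies.

**Proposition 3.3.** *There are $R_0>0$ and a set $\mathcal S$ of vertices, all with $\lambda_j<2$, such that the following hold.*

(i) *For $j\in\mathcal S$ and $0<r_j\le R_0$, the function $\varphi$ has one sign and $|\varphi|\ge cr_j^{\lambda_j-1}$. For $j\notin\mathcal S$, we have $|\varphi|\le cr_j|\ln r_j|$ there.*

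(ii) *If $\varphi$ vanishes at a point with $r_j=\rho>0$, then $|z|\le c\rho^2$ for $\rho/16\le r_j\le16\rho$.*

(iii) *With the weight $\mu=L+\sum_{j\in\mathcal S}(r_j+h)^{\lambda_j-2}$,*
$$|\nabla(z-R_hz)|\le ch\mu\ \text{ a.e. in }\Omega,\qquad|\varphi-\varphi(x_i)|\le ch\mu(x_i)\ \text{ on }\Gamma\cap\operatorname{supp}\psi_i.\tag{3.4}$$

*Proof.* Use polar coordinates in a sector of radius $R$ at a vertex, and drop the index $j$. Expand $z=\sum_kz_k(r)\sin k\lambda\theta$. Since $\Delta z$ is bounded,
$$-r^{-1}(rz_k')'+k^2\lambda^2r^{-2}z_k=F_k,\qquad z_k(0)=0,\qquad|F_k|+|z_k(R)|\le c.$$
For $k\ge2$, comparison gives $|z_k|\le cr^2/(k^2\lambda^2-4)+c(r/R)^{k\lambda}$. These bounds sum to $O(r^2)$ for $r\le R/2$. Variation of constants gives
$$z_1=\kappa(r)r^\lambda+O(r^2),\qquad\kappa(r)=\kappa(R)+\frac1{2\lambda}\int_r^Rs^{1-\lambda}F_1(s)\,ds.$$
Let $\mathcal S$ consist of the vertices with $\lambda<2$ and $\kappa(0)\ne0$. At all other vertices, $|\kappa(\rho)|\rho^{\lambda-2}\le c|\ln\rho|$ for small $\rho$.

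For $\rho\le R/32$, put $\tilde z=z-\kappa(\rho)r^\lambda\sin\lambda\theta$. This function vanishes on both sides of the sector and has bounded Laplacian. It satisfies $|\tilde z|\le c\rho^2$ for $\rho/16\le r\le16\rho$. Odd reflection and interior estimates give, for $\rho/2\le r\le2\rho$,
$$|\nabla\tilde z|\le c\rho,\qquad|\nabla\tilde z(x)-\nabla\tilde z(\tilde x)|\le c|x-\tilde x|\Big(1+\Big|\ln\frac{|x-\tilde x|}{\rho}\Big|\Big).\tag{3.5}$$
In particular, $\varphi=\lambda\kappa(\rho)\rho^{\lambda-1}+O(\rho)$ at distance $\rho$ on both sides. This proves (i), and (ii) for $\rho\le R/32$. For larger $\rho$, (ii) holds because $z$ is bounded.

The same decomposition shows that $\nabla z$ vanishes at the vertices and that $|\nabla z|\le ch\mu$ for $r\le6h$. For $r\ge4h$, we use (3.5), its analogue away from the vertices, and $|\kappa(r)|r^{\lambda-2}\le c\mu$. In both cases,
$$|\nabla z(x)-\nabla z(\tilde x)|\le ch\mu(x)\qquad\text{if }|x-\tilde x|\le2h.$$
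This gives the second estimate in (3.4), as well as $|\nabla(z-I_hz)|\le ch\mu$.

Let $\mathcal M$ be the Hardy–Littlewood maximal operator. Since $0<2(2-\lambda_j)<2$ for $j\in\mathcal S$, we have, uniformly in $h$,
$$\mathcal M(\mu^2)\le c\mu^2,\qquad\mathcal M\mu\le c\mu.\tag{3.6}$$
On convex polygons with quasi-uniform meshes, $|\nabla R_hv|\le c\,\mathcal M(\nabla v)$ holds a.e. for every $v\in H_0^1(\Omega)$, see [13]. Applying this to $v=z-I_hz$ completes the proof. □

Set $m_E=0$ if $\varphi$ has no zero in $E$. In that case $q$ is constant on $E$. Otherwise, set
$$m_E=\operatorname{osc}_Eq+\ell_E^{-2}\Big|\int_E\varphi\,\Big|.$$
The next estimate requires no bound on the number of junctions between active and inactive arcs.

**Proposition 3.4.** *For sufficiently large $N$,*
$$\sum_E\ell_E^2m_E^2\le cN^{-3}\ln^2N,\qquad\operatorname{TV}(\Pi q)\le c\ln^{3/2}N,$$
*where $\operatorname{TV}$ is the total variation along $\Gamma$.*

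*Proof.* If $E$ touches a vertex, Proposition 3.3(i) gives $m_E\le c\ln N$, so its contribution is admissible. Group the other segments of a half-edge according to $2^k\le i<2^{k+1}$, $k\ge1$, and let $J_k$ be the interval that a group fills. The distance to the vertex varies by a factor less than $6$ on $J_k$.

If $\varphi$ has no zero in $J_k$, the group contributes nothing. Otherwise, let $\rho$ be the distance of a zero from the vertex. By Proposition 3.3(ii) and Theorem 2.6(i), $G$ is uniformly bounded in $C^2(J_k)$ after lengths are divided by $\rho$. In this variable, the group consists of at most $1/\varepsilon$ segments of length $\simeq\varepsilon$, where $\varepsilon=2^{-k}$.

Put $\vartheta_\varepsilon(t)=(|1-t^2|+\varepsilon^2)^{-1/2}$. On bounded intervals,
$$\int(\vartheta_0-\vartheta_\varepsilon)\,dt\le c\varepsilon,\qquad\int\vartheta_\varepsilon^2\,dt\le ck.$$
By Theorem 2.2, $\varphi'$ vanishes at every zero of $\varphi$. Hence (1.4) and (2.9) give
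$$m_E\le c\int_{G(E)}\vartheta_0(t)\,dt\le c\int_E\vartheta_\varepsilon(G)|G'|+c\varepsilon.$$
With $\Lambda(t)=\int_0^t\vartheta_\varepsilon^2$, integration by parts yields
$$\int_{J_k}\vartheta_\varepsilon(G)^2(G')^2=\big[\Lambda(G)G'\big]_{\partial J_k}-\int_{J_k}\Lambda(G)G''\le ck.$$
By the Cauchy–Schwarz inequality, $\sum_{E\subset J_k}m_E^2\le ck2^{-k}$. In the original variable, $\ell_E^2\simeq2^kN^{-3}$ on this group. Summation over $k\le\log_2N$ proves the first estimate.

Since $q$ is bounded and continuous on each open edge, $\operatorname{TV}(\Pi q)\le c+2\sum_Em_E$. The second estimate follows from the first and (3.1). □

We next record two facts about the extension operators. First, $D^*:L^2(\Omega)\to H^{1/2}(\Gamma)$ is bounded, by $H^2$ regularity [16] and the normal trace estimate [8, Lemma A.2]. Let functions $g_k$ have mean zero and be supported in arcs $A_k$ with bounded overlap. Duality and the Poincaré inequality for the Slobodeckij seminorm on each arc give
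$$\Big\|D\sum_kg_k\Big\|^2\le c\sum_k|A_k|\,\|g_k\|_\Gamma^2.\tag{3.7}$$
This applies in particular to
$$g-\pi_hg=\sum_i\psi_i(g-\bar g_i).\tag{3.8}$$

Second, let $\Xi_h\in V_h$ have trace $g_h$, and let $\zeta\in H_0^1(\Omega)$ solve $-\Delta\zeta=F\in L^2(\Omega)$. Galerkin orthogonality gives
$$\big(F,(D-S_h)g_h\big)=\big(\nabla(\zeta-R_h\zeta),\nabla(Dg_h-\Xi_h)\big)=-\big(\nabla(\zeta-R_h\zeta),\nabla\Xi_h\big).\tag{3.9}$$
As in the gradient representation of [24], the lifting $\Xi_h$ is arbitrary. The lifting that vanishes at interior nodes satisfies $\|\nabla\Xi_h\|\le ch^{-1/2}\|g_h\|_\Gamma$. With (3.7) and (3.8), this recovers the known bounds, cf. [3],
$$\|(D-S_h)g_h\|\le ch^{1/2}\|g_h\|_\Gamma,\qquad\|(D-D_h)g\|\le ch^{1/2}\|g\|_\Gamma.\tag{3.10}$$
For a single actuator we need better estimates, uniform in its length.

**Proposition 3.5.** *Let $g$ be the characteristic function of an arc of $\Gamma$ with endpoints $p_1,p_2$. Then*
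$$\|(D-D_h)g\|\le ch,\qquad\big|\big(u-\bar u,(D-D_h)g\big)\big|\le ch^2L\big(\mu(p_1)+\mu(p_2)\big).$$

*Proof.* Let $g_h=\pi_hg$. At most four terms in (3.8) are nonzero. They have mean zero, are bounded by one, and are supported within distance $2h$ of an endpoint. By (3.7) and (3.4), both estimates hold for $D(g-g_h)$.

It remains to treat $(D-S_h)g_h$. Put $v=Dg_h$, so that $0\le v\le1$. Cover $\Omega$ by two discs of radius $C_0h$ around the endpoints, and by discs of radius $\tau s$ whose centers have distance $s\ge C_0h$ from $\{p_1,p_2\}$. A bounded number of discs suffices for each dyadic range of $s$, so there are $O(L)$ discs. Assign $s=C_0h$ to the first two. For $\tau$ small and then $C_0$ large, we claim that every disc $B$ satisfies
$$\|\nabla(v-I_hv)\|_{L^2(\Omega\cap B)}\le ch/s.\tag{3.11}$$

On the first two discs, this follows from $|\nabla I_hv|\le c/h$ and Caccioppoli's inequality, because $g_h$ has a bounded lifting with gradient at most $c/h$. For any other disc, $g_h$ equals a constant $g_B\in\{0,1\}$ on $\Gamma\cap4B$. Take a cutoff function $\eta$ supported in $4B$ and equal to one on $2B$. The convex domain estimate $\|\nabla^2\cdot\|\le\|\Delta\cdot\|$, applied to $\eta(v-g_B)\in H_0^1(\Omega)$, and Caccioppoli's inequality give $\|\nabla^2v\|_{L^2(\Omega\cap2B)}\le c/s$. This proves (3.11).

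Now use (3.9) with $\Xi_h=I_hv$. The squares of the bounds (3.11) form a geometric sum, so $\|\nabla(v-I_hv)\|\le c$. Since $\|\nabla(\zeta-R_h\zeta)\|\le ch\|F\|$, the first assertion follows. For $F=u-\bar u$, estimates (3.4) and (3.6) give
$$\|\nabla(z-R_hz)\|_{L^2(\Omega\cap B)}\le chs\big(\mu(p_1)+\mu(p_2)\big).$$
Multiplying by (3.11) and summing over the discs proves the second assertion. □

The last proposition supplies the coercivity that is normally provided by the cost term.

**Proposition 3.6.** *If (3.3) holds with $\delta$ sufficiently small, then*
$$\|\ell^{1/2}g\|_\Gamma\le c\|D_hg\|\qquad\forall g\in Q_N.$$

*Proof.* The midpoint of $E$ has distance at least $c\ell_E$ from $\Gamma\setminus E$. For small fixed $\tau$, the inner half-discs of radius $\tau\ell_E$ around the midpoints are therefore disjoint and contained in $\Omega$. Choose $0\le\eta\in C_0^\infty(B_\tau)$ with $\eta(0)=1$. In local coordinates on each half-disc, put
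$$\zeta=g_E\,\ell_E\,y\;\eta(x/\ell_E,\,y/\ell_E),$$
and put $\zeta=0$ elsewhere. Then $\|\Delta\zeta\|\le c\|\ell^{1/2}g\|_\Gamma$, while
$$(Dg,-\Delta\zeta)=-(g,\partial_n\zeta)_\Gamma=\|\ell^{1/2}g\|_\Gamma^2\int\eta(x,0)\,dx.$$
Hence $\|\ell^{1/2}g\|_\Gamma\le c\|Dg\|$. By (3.10), (3.1), and (3.3), we have $\|(D-D_h)g\|\le c\delta^{1/2}\|\ell^{1/2}g\|_\Gamma$, and this term can be absorbed. □

*Proof of Theorem 3.2.* The admissible set of (3.2) is compact, and its functional is strictly convex by Proposition 3.6. This gives existence and uniqueness.

The function $\Pi q$ is a constant plus a linear combination of characteristic functions of arcs, whose coefficients have absolute sum at most $\operatorname{TV}(\Pi q)$. Also, $(D-D_h)1=0$. By (3.7) and Propositions 3.4 and 3.5,
$$\|u-D_h\Pi q\|\le c\|\ell^{1/2}(q-\Pi q)\|_\Gamma+ch\operatorname{TV}(\Pi q)\le cN^{-3/2}\ln N.\tag{3.12}$$
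Here we used (3.3), which for $\delta\le1$ also implies $\ln N\le L$.

Put $g=q_h-\Pi q$ and $e_E=(u-\bar u,(D-D_h)\chi_E)$, where $\chi_E$ is the characteristic function of $E$. Since $\Pi q$ is admissible, $(u_h-\bar u,D_hg)\le0$. Therefore
$$\|D_hg\|^2\le(u-D_h\Pi q,D_hg)+\sum_Eg_E\Big(e_E-\int_E\varphi\Big).\tag{3.13}$$
If $\varphi$ has no zero in $E$, then (2.1) and $a\le q_h\le b$ give
$$g_E\int_E\varphi=|g_E|\int_E|\varphi|.\tag{3.14}$$

First, let $E\subset\{r_j\le R_0\}$ for some $j\in\mathcal S$. By Proposition 3.3(i), $\int_E|\varphi|\ge c\ell_Er_E^{\lambda_j-1}$. If $E$ does not touch the vertex, then Proposition 3.5, (3.1), and (3.3) give
$$|e_E|\le ch^2L^2r_E^{\lambda_j-2}\le c\delta^2\ell_Er_E^{\lambda_j-1}.$$
If it touches the vertex, then
$$|e_E|\le ch^{\lambda_j}L\le c(hL)^{\lambda_j}\le c\delta\,\ell_Er_E^{\lambda_j-1}.$$
For small $\delta$, (3.14) shows that all these segments contribute nonpositive terms to (3.13).

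For large $N_0$, every other segment has distance at least $R_0/2$ from the vertices in $\mathcal S$. Thus $|e_E|\le ch^2L^2$. By (3.14) and the definition of $m_E$, its contribution is at most $|g_E|(ch^2L^2+\ell_E^2m_E)$. The sum in (3.13) is therefore at most
$$c\,\|\ell^{1/2}g\|_\Gamma\Big(h^4L^4\sum_E\ell_E^{-2}+\sum_E\ell_E^2m_E^2\Big)^{1/2}\le c\,\|D_hg\|\,N^{-3/2}\ln N,$$
by (3.1), (3.3), and Propositions 3.4 and 3.6. Together with (3.12), this gives $\|D_hg\|\le cN^{-3/2}\ln N$, and hence
$$\|u-u_h\|+\|\ell^{1/2}(q-q_h)\|_\Gamma\le cN^{-3/2}\ln N.$$
Finally, $r^{1/3}\le cN\ell$ and $r^{-1/6}\in L^2(\Gamma)$, which yields the control estimates. □

**Remark 3.7.** Suppose that $q$ is not constant on some edge. By (1.4), it is smooth with $|q'|\ge c>0$ on some interval. Every piecewise constant function with $O(N)$ pieces then has $L^1$ distance at least $c/N$ from $q$. The $L^1$ estimate of Theorem 3.2 is thus optimal in $N$, up to the logarithm.

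## 4. THE STANDARD DISCRETIZATION AND AN EXAMPLE

In the standard discretization [2, 9], the control is an arbitrary admissible trace of $V_h$:
$$\text{Minimize }\ \tfrac12\|S_h\hat q_h-\bar u\|^2,\qquad\hat q_h\in V_h|_\Gamma\cap Q_{ad}.\tag{4.1}$$
This problem has a unique solution, with state $\hat u_h=S_h\hat q_h$. Without the bounds, its optimality system is the linear mixed method for the clamped plate, for which an upper bound of order $h^{1/2}$, up to logarithms, goes back to [23].

For the lower bound we use the following quasi-uniform family, which does not depend on the data. Refine any triangulation of $\Omega$ uniformly by repeated subdivision into four congruent triangles. After the last step, bisect every triangle that has exactly one edge on $\Gamma$, by joining the midpoint of this edge to the opposite node.

**Theorem 4.1.** *Let Assumption 3.1 hold.*

(i) *On every quasi-uniform family, $\|u-\hat u_h\|\le c\,(h|\ln h|)^{1/2}$.*

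(ii) *Suppose that $a<q<b$ and $q\ne\bar u$ at some point of an open edge. Then, on the family just described,*
$$\liminf_{h\to0}h^{-1/2}\|u-\hat u_h\|>0,\qquad\liminf_{h\to0}\|q-\hat q_h\|_{L^1(\Gamma)}>0.$$

*Proof.* (i) Put $g_h=\hat q_h-\pi_hq$, so that $|g_h|\le b-a$. The discrete optimality condition and $(\varphi,\hat q_h-q)_\Gamma\ge0$ give
$$\|S_hg_h\|^2\le(u-D_hq,S_hg_h)+\big(u-\bar u,(D-S_h)g_h\big)-(\varphi,q-\pi_hq)_\Gamma.$$
By (3.10), $\|u-D_hq\|\le ch^{1/2}$. For the second term, use (3.9) with the lifting that vanishes at interior nodes. For the third, use (3.8). By (3.4), both are bounded by $ch^2\sum_i\mu(x_i)\le chL$. This proves (i).

(ii) By continuity, there are $\tau>0$ and a closed segment $J$, inside an edge of the initial triangulation, on which
$$a+\tau\le q\le b-\tau,\qquad|q-\bar u|\ge\tau.$$
Near $J$, in local coordinates, the uniformly refined mesh has boundary nodes $X_i=(is,0)$ and a first interior row of nodes $P_i=(is+s_0,t)$, with $s\simeq t\simeq h$. Its triangles in this layer are $X_iX_{i+1}P_i$ and $X_iP_iP_{i-1}$. Let $M_i$ be the added midpoint of $X_iX_{i+1}$. We index hat functions by their nodes.

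In the first layer, $\sum_j\psi_{P_j}=y/t$. Every boundary hat function $\psi$ near $J$ therefore satisfies
$$\sum_j(\nabla\psi,\nabla\psi_{P_j})=-\frac1t\int_\Gamma\psi=-\frac s{2t}.$$
The only interior neighbor of $M_i$ is $P_i$, and those of $X_i$ are $P_{i-1}$ and $P_i$. Consequently, there are $\beta_1,\beta_2$ with $\beta_1+\beta_2=1$ such that
$$v_i=\psi_{X_i}-\beta_1\psi_{M_{i-1}}-\beta_2\psi_{M_i}$$
is discrete harmonic. By similarity, $\beta_1$ and $\beta_2$ do not depend on $i$ or $h$. The function $v_i$ is supported in a patch $T_i$ of five triangles, and
$$\int_\Omega v_i=\frac{st}3-\frac{st}6=\frac{st}6.$$

Consider a patch whose boundary edges lie in $J$. If $\hat q_h$ attains a bound at $M_{i-1}$, $X_i$, or $M_i$, then $\|\hat u_h-q(X_i)\|_{L^\infty(T_i)}\ge\tau$. Otherwise, both $\pm v_i|_\Gamma$ are feasible directions, so $(\hat u_h-\bar u,v_i)=0$. For small $h$ this gives
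$$\big|(\hat u_h-q(X_i),v_i)\big|=\big|(\bar u-q(X_i),v_i)\big|\ge\tau st/12.$$
In both cases, an inverse inequality yields $\|\hat u_h-q(X_i)\|_{L^2(T_i)}\ge ch$. Since $u$ is continuous up to $J$, we have $\|u-q(X_i)\|_{L^2(T_i)}=o(h)$ uniformly in $i$. There are at least $c/h$ such patches, with bounded overlap. On their union $T$,
$$\|u-\hat u_h\|_{L^2(T)}\ge ch^{1/2}.\tag{4.2}$$

Now suppose that $\hat q_h\to q$ in $L^1(\Gamma)$ along a subsequence. By boundedness, the convergence also holds in $L^2(\Gamma)$. As $T$ lies in a boundary strip of width $h$, the nontangential maximal estimate gives
$$\|D(q-\hat q_h)\|_{L^2(T)}\le ch^{1/2}\|q-\hat q_h\|_\Gamma=o(h^{1/2}).$$
For any smooth function $\tilde q$ on $\mathbb R^2$, (3.10) and (3.9) give
$$\|(D-S_h)\hat q_h\|\le ch^{1/2}\|\hat q_h-I_h\tilde q\|_\Gamma+ch\|\nabla I_h\tilde q\|.$$
Since $\|q-\tilde q\|_\Gamma$ can be made arbitrarily small, the left-hand side is also $o(h^{1/2})$. These two estimates contradict (4.2). □

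**Example 4.2.** Let $\Omega$ be a convex polygon in the upper half-plane, with $0$ in the interior of an edge on the real axis. Let $\eta\ge0$ be a smooth cutoff function that equals one near $0$ and vanishes near the other edges. With $\arg(x+iy)\in[0,\pi]$ and small $\varepsilon>0$, put
$$u=b-\varepsilon\operatorname{Re}(x+iy)^{1/2},\qquad z=\frac\varepsilon3\,\eta\,y\operatorname{Im}(x+iy)^{3/2},\qquad\bar u=u+\Delta z.$$
Then $\bar u=b$ near $0$, so $\bar u\in C^\infty(\overline\Omega)$. The trace $q$ of $u$ is admissible. The function $\varphi=-\partial_nz$ equals $-\frac\varepsilon3\eta|x|^{3/2}$ on the negative axis, where $q=b$, and vanishes elsewhere on $\Gamma$. Thus (2.1) holds and $q$ is optimal. Near the origin,
$$q(x)=b-\varepsilon\sqrt{\max(x,0)}.$$
Hence the exponent $1/2$ in Theorem 2.2 cannot be improved. This example also satisfies the hypothesis of Theorem 4.1(ii).

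**Remark 4.3.** For analytic $\bar u$, the hypothesis of Theorem 4.1(ii) holds whenever there is an edge on which $q$ is not constant and $\varphi\not\equiv0$. Indeed, such an edge contains an arc where $a<q<b$. If $q=\bar u$ on this arc, then $G=\cos(\sigma(\bar u-a))$ on the whole edge by analyticity. Then (2.9) gives $\varphi\equiv0$ on the edge, a contradiction.

## 5. CONCLUSIONS

For sufficiently regular desired states, optimal Dirichlet controls without control cost are locally $C^{1/2}$ on smooth boundary parts, so that error analysis based on bang-bang switching does not apply. On convex polygons with smooth data, the standard discrete controls can fail to converge strongly. Limiting the number of actuators restores convergence and raises the guaranteed order for the state from $1/2$ to $1$, up to logarithms. The following questions are not settled here.

1. *Three dimensions.* Theorem 2.2 applies to the open faces of a polyhedron. The error analysis uses the planar formula (1.4), and an extension would need a substitute for Proposition 3.4.

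2. *Nonsmooth boundary points.* We make no claim about continuity of the control at corners or along the edges of a polyhedron.

3. *Higher rates.* We do not claim that (1.5) is optimal among all discretizations. Approximating the smooth function $G$ instead of $q$ may give higher orders, at the price of a nonconvex discrete problem.
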